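# Minimax Testing for Persistence Diagrams via a Mixture Null: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Hilbert-space embeddings turn the comparison of two populations of persistence diagrams into a comparison of two means. Bagchi, Majhi, Mitra, and Virk showed that, for structured alternatives on restricted scale ranges, the minimax sample complexity of this problem is of order $g^{-2}$, where $g$ is a certified margin. Their lower bound uses two families of truncated Gaussian diagram laws, one for each prevalence regime. We prove the theorem without either family. The scale conditions keep $g$ away from zero, so a constant bound on the divergence from the null is enough. Such a bound holds for every pair of diagram laws: it suffices to mix the two laws with the empty diagram. The argument treats both regimes together, uses fewer hypotheses, and also recovers the theorem with its original explicit constants. An example shows that the scale condition on which it rests cannot be dropped.

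## 1 Introduction

A persistence diagram is a finite multiset of birth–death pairs describing the topology of a data object. When every subject in a study supplies one diagram, two groups can be compared by mapping the diagrams into a Hilbert space and averaging. For an embedding $\Phi$ and diagram laws $P,Q$, the population signal is

$$
\Delta(P,Q):=\|\mathbb E_P\Phi-\mathbb E_Q\Phi\|.
$$

Bagchi, Majhi, Mitra, and Virk (2026), cited below as BMMV, ask how many diagrams are needed to detect this signal. Their alternatives arise by deleting and moving the features of two template diagrams at bottleneck distance at least $\tau$. In each of two prevalence regimes $r$, they bound the signal below by a margin $g_r(\tau)$. Their main result, Theorem 5.2, bounds the minimax sample size per group by

$$
\frac{2(1-\alpha-\beta)^2}{C\,g_r(\tau)^2}
\le m_r^*(\alpha,\beta,\tau)\le
\left\lceil\frac{2v^2}{g_r(\tau)^2}\bigl(\alpha^{-1/2}+\beta^{-1/2}\bigr)^2\right\rceil .
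\tag{1.1}
$$

Here $\alpha,\beta$ are the error targets and $v^2$ is a variance bound. The constant $C$ is independent of $\tau$. It comes from their Lemma 5.1, the comparison

$$
\mathcal K_r(\tau)\le C\,g_r(\tau)^2,
\tag{1.2}
$$

where $\mathcal K_r(\tau)$ is the infimum of the Kullback–Leibler divergences from an alternative to the null.

Most of the original proof is spent on (1.2). It perturbs the templates by truncated Gaussians, checks their tails and variances, and bounds the divergence through the Hessian of a log-partition function. The second regime needs another family, with Bernoulli divergences, labeled product laws, and data processing. Both calculations give a divergence of order $\tau^2$, which is then compared with $g_r(\tau)^2$.

Two observations replace these steps. First, the hypotheses of the theorem place a fixed number $e_0>0$ below the permitted perturbation, and place the perturbation below a fixed fraction of the template signal. Hence $g_r$ is bounded away from zero, and (1.2) follows as soon as $\mathcal K_r$ is bounded. Second, any alternative $(P,Q)$ can be compared with the null pair $(R,R)$, where

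$$
R=\varepsilon P+\varepsilon Q+(1-2\varepsilon)\delta_\varnothing .
$$

The first two terms bound both divergences by $\log(1/\varepsilon)$. The mass at the empty diagram enforces the variance bound.

**Related work.** Landmark embeddings with explicit lower distortion are due to Mitra and Virk (2024). The additive versions PLACE and PALACE are due to Majhi et al. (2026a,b). Lower bounds for other diagram problems appear in Majhi et al. (2026a) for classification, Han et al. (2026) for intensity functions, and Bagchi, Bae, et al. (2026) for localization. The only earlier proof of (1.1) known to us is that of BMMV.

We retain their short arguments for the upper bound, written once for both regimes, and their use of Le Cam's two-point method (Tsybakov, 2009, Chapter 2). What is new is the proof of (1.2). Its divergence estimate is the classical one that bounds the Jensen–Shannon divergence (Lin, 1991). Mixing with the empty diagram also occurs in BMMV, Example 3.1, where it produces an alternative with a weak signal.

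**Organization of the paper.** Section 2 sets out the embedding and the population model. Section 3 states the mixture bound and the theorem, and compares hypotheses and constants with the original ones. Section 4 discusses scope. Appendix A contains the entire proof of the theorem. Appendix B proves two complements on which that proof does not depend.

## 2 Additive Embeddings and Structured Populations

This section recalls the setting of BMMV and the bound it gives on the population signal.

### 2.1 Diagrams and the embedding

Fix $L>0$ and an integer $n\ge1$. Let $\mathcal D_n$ be the space of multisets of at most $n$ points of $\mathbb H_L=\{(b,d):0\le b<d\le L\}$, with the bottleneck metric $d_B$ and its Borel $\sigma$-field. Write $\varnothing$ for the empty diagram. On diagrams with at most one point, $d_B$ is given by

$$
d_0((b,d),\varnothing)=\frac{d-b}{2},\qquad
d_0(x,y)=\min\bigl\{\|x-y\|_\infty,\ \max\{d_0(x,\varnothing),d_0(y,\varnothing)\}\bigr\}.
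$$

**Assumption 2.1 (Certified additive embedding).** The Borel map $\Phi:\mathcal D_n\to\ell_2$ has the form $\Phi(D)=\sum_{x\in D}\varphi(x)$, where $\varphi$ is $L_\nu$-Lipschitz for $d_0$ and $\varphi(\varnothing)=0$. There are a set $\mathcal I\subseteq(0,\infty)$ of admissible scales, a nondecreasing function $\rho:\mathcal I\to(0,\infty)$, and a class of *certified* pairs $(D,E)$, each satisfying

$$
d_B(D,E)\in\mathcal I,\qquad \|\Phi(D)-\Phi(E)\|\ge\rho(d_B(D,E)).
$$

In particular, $\Phi(\varnothing)=0$ and $B:=\sup_D\|\Phi(D)\|\le nL_\nu L/2$. For a diagram law $P$, put

$$
\theta_P:=\mathbb E_P\Phi,\qquad
\operatorname{Var}(P):=\mathbb E_P\|\Phi-\theta_P\|^2\le\mathbb E_P\|\Phi\|^2 .
$$

Thus $\operatorname{Var}(P)$ is the trace of the covariance operator.

### 2.2 The population model and its signal

**Assumption 2.2 (Template model).** Each population $a\in\{P,Q\}$ has a template $D_a=\{z_{aj}\}_j\in\mathcal D_n$. An observation is the multiset $\{Z_{aj}:I_{aj}=1\}$, where the indicators satisfy $\Pr(I_{aj}=1)=p_{aj}\in(0,1]$ and

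$$
\Pr\{d_0(Z_{aj},z_{aj})>t\mid I_{aj}=1\}\le A_0e^{-t^2/(2\sigma_{aj}^2)},\qquad t\ge0 .
$$

Here $\sigma_{aj}>0$, and $A_0>1$ is fixed. Dependence within a diagram is unrestricted.

The template separation and the perturbation penalty are

$$
s:=d_B(D_P,D_Q),\qquad
\mathcal E:=A_0L_\nu\sqrt{\pi/2}\,\sum_{a,j}p_{aj}\sigma_{aj}.
$$

List the distinct template locations as $x_1,\dots,x_k$. Define $c,q\in\mathbb R^k$ and $V:\mathbb R^k\to\ell_2$ by

$$
c_i=\sum_{j:z_{Pj}=x_i}p_{Pj}-\sum_{j:z_{Qj}=x_i}p_{Qj},\qquad
q_i=\sum_{j:z_{Pj}=x_i}1-\sum_{j:z_{Qj}=x_i}1,\qquad
Vy=\sum_i y_i\varphi(x_i).
$$

Additivity gives $Vq=\Phi(D_P)-\Phi(D_Q)$.

**Assumption 2.3 (Prevalence regimes).** The pair $(D_P,D_Q)$ is certified, and one of the following holds.

- **(com)** All $p_{aj}$ equal one number $p$. Set $\eta:=p$.
- **(het)** The vectors $c,q$ are nonzero, and the restriction of $V$ to their span has extreme singular values $0<s_{\min}\le s_{\max}$. Set $\eta:=s_{\min}\|c\|/(s_{\max}\|q\|)$.

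The next lemma is Theorem 3.1 of BMMV. It is proved in Appendix A.1.

**Lemma 2.1 (Population signal).** *Under Assumptions 2.1–2.3, $\Delta(P,Q)\ge\eta\rho(s)-\mathcal E$.*

## 3 Minimax Bounds through a Mixture Null

Assumption 2.1 holds throughout. We observe independent samples $X_1,\dots,X_m\overset{\text{i.i.d.}}{\sim}P$ and $Y_1,\dots,Y_m\overset{\text{i.i.d.}}{\sim}Q$.

### 3.1 Null and alternative classes

Fix $v>0$, $\pi_{\min}\in(0,1]$, $\eta_{\min}>0$, $p_*\in(0,1/2)$, and perturbation allowances $\bar e_r(\tau)\ge0$ for $r\in\{\mathrm{com},\mathrm{het}\}$ and $\tau\in\mathcal I$.

**Definition 3.1 (Testing classes).** The null class $\mathfrak H_0$ contains all pairs of diagram laws with $\theta_P=\theta_Q$ and both variances at most $v^2$. The alternative class $\mathfrak A_r(\tau)$ contains the pairs that satisfy Assumptions 2.2 and 2.3 in regime $r$, have both variances at most $v^2$, have $s\ge\tau$, and obey

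$$
\begin{aligned}
&p\ge\pi_{\min},\quad \mathcal E\le p\,\bar e_{\mathrm{com}}(\tau) &&\text{if } r=\mathrm{com},\\
&\eta\ge\eta_{\min},\quad \mathcal E\le\bar e_{\mathrm{het}}(\tau),\quad p_*\le p_{aj}\le1-p_*\ \text{ for all }a,j &&\text{if } r=\mathrm{het}.
\end{aligned}
$$

The corresponding margins are

$$
g_{\mathrm{com}}(\tau):=\pi_{\min}[\rho(\tau)-\bar e_{\mathrm{com}}(\tau)]_+,\qquad
g_{\mathrm{het}}(\tau):=[\eta_{\min}\rho(\tau)-\bar e_{\mathrm{het}}(\tau)]_+ .
$$

Since $\rho$ is nondecreasing, Lemma 2.1 gives

$$
\Delta(P,Q)\ge g_r(\tau)\qquad\text{on }\mathfrak A_r(\tau).
\tag{3.1}
$$

Let $m_r^*(\alpha,\beta,\tau)$ be the least $m\ge1$ admitting a test with level at most $\alpha$ on $\mathfrak H_0$ and power at least $1-\beta$ on $\mathfrak A_r(\tau)$. The information modulus is

$$
\mathcal K_r(\tau):=\inf\bigl\{\mathrm{KL}(P\|P_0)+\mathrm{KL}(Q\|Q_0):(P,Q)\in\mathfrak A_r(\tau),\ (P_0,Q_0)\in\mathfrak H_0\bigr\}.
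$$

**Assumption 3.1 (Scale range).** The set $\mathcal T_r\subseteq\mathcal I$ is nonempty. There are $e_0>0$ and $\gamma\in(0,1)$ such that, for every $\tau\in\mathcal T_r$, the class $\mathfrak A_r(\tau)$ is nonempty and

$$
e_0\le\bar e_r(\tau)\le
\begin{cases}
(1-\gamma)\rho(\tau),& r=\mathrm{com},\\
(1-\gamma)\eta_{\min}\rho(\tau),& r=\mathrm{het}.
\end{cases}
\tag{3.2}
$$

Section 3.3 checks that the hypotheses of BMMV imply this assumption. By (3.2), $g_{\mathrm{com}}(\tau)\ge\pi_{\min}\gamma\rho(\tau)\ge\pi_{\min}\gamma e_0$ and $g_{\mathrm{het}}(\tau)\ge\gamma\eta_{\min}\rho(\tau)\ge\gamma e_0$. In either regime,

$$
g_*:=\inf_{\tau\in\mathcal T_r}g_r(\tau)>0 .
\tag{3.3}
$$

### 3.2 The mixture bound and the sample complexity

For $h>0$, put $\Lambda(h):=2\log\bigl(2\max\{1,h^2/v^2\}\bigr)$.

**Lemma 3.1 (Mixture null).** *Let $P,Q$ be any diagram laws under which $\|\Phi\|\le h$ almost surely. There is a law $R$ such that $(R,R)\in\mathfrak H_0$ and*

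$$
\mathrm{KL}(P\|R)+\mathrm{KL}(Q\|R)\le\Lambda(h).
$$

The choice $h=B$ is always available. Combined with (3.3), it gives the information comparison, and hence the theorem.

**Theorem 3.1 (Minimax sample complexity).** *Let $r\in\{\mathrm{com},\mathrm{het}\}$ and $0<\alpha<1-\beta<1$. Under Assumption 3.1, set $C:=\Lambda(B)/g_*^2$. For every $\tau\in\mathcal T_r$, we have $0<\mathcal K_r(\tau)\le Cg_r(\tau)^2$ and*

$$
\frac{2(1-\alpha-\beta)^2}{C\,g_r(\tau)^2}
\le\frac{2(1-\alpha-\beta)^2}{\mathcal K_r(\tau)}
\le m_r^*(\alpha,\beta,\tau)
\le\left\lceil\frac{2v^2}{g_r(\tau)^2}\bigl(\alpha^{-1/2}+\beta^{-1/2}\bigr)^2\right\rceil .
$$

The proofs are in Appendices A.2 and A.3. The constant $C$ does not depend on $\tau$, $\alpha$, or $\beta$. By the second inequality, (1.1) also holds with any other constant that satisfies (1.2).

### 3.3 Relation to the original hypotheses and constants

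Condition (3.2) is part of Assumptions 5.1 and 5.2(iii) of BMMV. To deduce their Lemma 5.1 and Theorem 5.2, it remains to see that the alternative classes are nonempty. At each $\tau\in\mathcal T_r$, they work with the following data.

- **(com)** A certified pair of one-point templates at distance $\tau$, with $p=1$. This pair is the starting point of their Lemma C.2.
- **(het)** Certified templates at distance $\tau$ and prevalences in $[p_*,1-p_*]$, with $s_{\max}/s_{\min}\le\kappa_*$, $\|c\|\ge c_*\|q\|$, and $\eta_{\min}\le c_*/\kappa_*$ (their Assumption 5.2). These inequalities give $\eta\ge\eta_{\min}$. Their Lemma C.3 also assumes $v\ge B$.

Retain each template feature independently with its prescribed probability, and do not move it. The tail condition then holds for all $\sigma_{aj}>0$, so we may choose these numbers to make $\mathcal E\le e_0$. The variances are zero in the first case and at most $B^2\le v^2$ in the second. The resulting pair lies in $\mathfrak A_r(\tau)$, which verifies Assumption 3.1.

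**Remark 3.1 (Hypotheses).** Theorem 3.1 does not use the linear bound $\rho(\tau)\ge c_\rho\tau$, the compact set of interior centers, or the nearby reference configuration assumed by BMMV. Nonemptiness is necessary for (1.2), since an empty class has $\mathcal K_r(\tau)=\infty$. For an empty class, $m_r^*=1$, and (1.1) holds trivially with any $C\ge2/g_*^2$.

The statements of BMMV leave $C$ unspecified, but their proofs produce explicit values. The mixture loses nothing against those values.

**Proposition 3.1 (The original constants).** *Assume the hypotheses of Lemma C.2 of BMMV if $r=\mathrm{com}$, and those of their Lemma C.3 if $r=\mathrm{het}$. Let $C_r'$ be the constant computed in the corresponding proof. Then*

$$
C_r'\,g_r(\tau)^2\ge\max\{2,\mathcal K_r(\tau)\},\qquad\tau\in\mathcal T_r .
$$

Appendix B.1 derives this from Lemma 3.1. Thus (1.1) and (1.2) follow with $C=C_r'$ as well. The proposition also shows that the lower bound in (1.1) is less than one for that choice of constant.

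BMMV describe $e_0>0$ as a technical condition for their hard families (their Remark 5.1). Our proof uses it directly, and no proof can dispense with it.

**Proposition 3.2 (The condition $e_0>0$ cannot be dropped).** *There is a common-prevalence model on $\mathcal T_{\mathrm{com}}=(0,1/4]$ with the following properties. It has $\rho(\tau)=\tau$, certified one-point templates at every distance $\tau$, nonempty alternative classes, and the upper inequality in (3.2). For all $0<\alpha<1-\beta<1$,*

$$
m_{\mathrm{com}}^*(\alpha,\beta,\tau)\,g_{\mathrm{com}}(\tau)^2\longrightarrow0\qquad\text{as }\tau\downarrow0 .
$$

The example is given in Appendix B.2.

## 4 Discussion

The two sides of (1.1) use different features of the problem. The upper bound draws on diagram geometry through the certified margin. The lower bound needs only one alternative, a bounded embedding that vanishes at the empty diagram, and a margin bounded away from zero. This is why one mixture serves both prevalence regimes.

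The proof also clarifies the scope of the theorem. Since $g_*\le g_r(\tau)\le2B$ on $\mathcal T_r$, the result concerns margins in a fixed compact interval. A rate as the margin tends to zero is a separate question. By Proposition 3.2, an inverse-square rate in that limit would require different hypotheses.

## Appendix A: Technical Proofs for the Minimax Theorem

We use Markov's inequality, additivity of $\mathrm{KL}$ over products, and Pinsker's inequality (Tsybakov, 2009, Lemma 2.5). The last gives $|\int\psi\,d\mu-\int\psi\,d\mu'|^2\le\mathrm{KL}(\mu\|\mu')/2$ for probability measures $\mu,\mu'$ and measurable $0\le\psi\le1$.

### A.1 Proof of Lemma 2.1

The Lipschitz and tail conditions give

$$
\mathbb E\bigl[\|\varphi(Z_{aj})-\varphi(z_{aj})\|\bigm|I_{aj}=1\bigr]
\le L_\nu\int_0^\infty A_0e^{-t^2/(2\sigma_{aj}^2)}\,dt
=A_0L_\nu\sigma_{aj}\sqrt{\pi/2}.
\tag{A.1}
$$

Multiplying by $p_{aj}$ and summing yields $\|\theta_P-\theta_Q-Vc\|\le\mathcal E$. In regime (com), $c=\eta q$. In regime (het), $\|Vc\|\ge s_{\min}\|c\|=\eta s_{\max}\|q\|$. In both cases,

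$$
\|Vc\|\ge\eta\|Vq\|\ge\eta\rho(s),
\tag{A.2}
$$

where the last step is certification. The triangle inequality completes the proof. ∎

### A.2 Proof of Lemma 3.1

Let $\varepsilon=\frac12\min\{1,v^2/h^2\}$ and $R=\varepsilon P+\varepsilon Q+(1-2\varepsilon)\delta_\varnothing$. Since $\Phi(\varnothing)=0$,

$$
\operatorname{Var}(R)\le\mathbb E_R\|\Phi\|^2\le2\varepsilon h^2\le v^2,
$$

so $(R,R)\in\mathfrak H_0$. The densities $dP/dR$ and $dQ/dR$ are at most $1/\varepsilon$. Each divergence is therefore at most $\log(1/\varepsilon)=\Lambda(h)/2$. ∎

### A.3 Proof of Theorem 3.1

*Information comparison.* Apply Lemma 3.1 to any pair in $\mathfrak A_r(\tau)$. By (3.3),

$$
\mathcal K_r(\tau)\le\Lambda(B)=Cg_*^2\le Cg_r(\tau)^2 .
$$

*Upper bound.* Put $\delta=\theta_P-\theta_Q$, $\widehat\delta=m^{-1}\sum_i\{\Phi(X_i)-\Phi(Y_i)\}$, and $u=v\sqrt{2/m}$. Independence gives $\mathbb E\|\widehat\delta-\delta\|^2\le u^2$ on both classes. Reject when $\|\widehat\delta\|>u/\sqrt\alpha$. By Markov's inequality, this test has level at most $\alpha$.

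If $m$ equals the stated upper bound, then $g_r(\tau)\ge u/\sqrt\alpha+u/\sqrt\beta$. By (3.1), acceptance under an alternative forces $\|\widehat\delta-\delta\|\ge u/\sqrt\beta$. This event has probability at most $\beta$, again by Markov's inequality.

*Lower bound.* Take a test meeting both error targets at $m=m_r^*(\alpha,\beta,\tau)$. Its rejection probabilities at any alternative $(P,Q)$ and any null $(P_0,Q_0)$ differ by at least $1-\alpha-\beta$. Pinsker's inequality gives

$$
2(1-\alpha-\beta)^2\le m\{\mathrm{KL}(P\|P_0)+\mathrm{KL}(Q\|Q_0)\}.
$$

Taking the infimum yields $2(1-\alpha-\beta)^2\le m\,\mathcal K_r(\tau)$. This proves $\mathcal K_r(\tau)>0$ and the remaining inequality. ∎

## Appendix B: Technical Proofs for the Complements

### B.1 Proof of Proposition 3.1

The constants of BMMV have the form $C_r'=U_r/(\lambda_r\tau)^2$, where $\lambda_r\tau\le g_r(\tau)$ is their linear bound on the margin and

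$$
U_{\mathrm{com}}=\frac{L^2\tau^2}{\sigma_0^4},\qquad
U_{\mathrm{het}}=C_0\tau^2\max\Bigl\{\frac1{p_*(1-p_*)},\frac{L^2}{\sigma_0^4}\Bigr\}.
$$

Here $\sigma_0$ is their Gaussian scale, $C_0$ is the constant in their Assumption 5.2(i), and we have substituted the Euclidean diameter $\sqrt2L$ of $\mathbb H_L$. It suffices to prove $U_r\ge\max\{2,\mathcal K_r(\tau)\}$.

*Common prevalence.* Their choice of $\sigma_0$ satisfies $2L_\nu\sigma_0\le e_0$ and $2L_\nu^2\sigma_0^2\le v^2$. The certified one-point pair gives $e_0\le\rho(\tau)\le L_\nu\tau$, so $\sigma_0\le\tau/2\le L/4$. With $h=LL_\nu/2$, it follows that

$$
U_{\mathrm{com}}\ge4L^2/\sigma_0^2\ge32\max\{1,h^2/v^2\}\ge\max\{2,\Lambda(h)\}.
$$

Lemma 3.1, applied to the one-point pair of Section 3.3, gives $\mathcal K_{\mathrm{com}}(\tau)\le\Lambda(h)$.

*Feature-specific prevalence.* Since $v\ge B$, Lemma 3.1 gives $\mathcal K_{\mathrm{het}}(\tau)\le2\log2<2$. We show that $U_{\mathrm{het}}\ge2$. This is immediate if $C_0\tau^2\ge1/2$, so assume otherwise.

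The two templates in their Assumption 5.2(i) have the same number of points, at most $n$. The squared distances of all locations and prevalences from a common reference sum to at most $C_0\tau^2$. Put

$$
\zeta=\sum_j\|z_{Pj}-z_{Qj}\|_2,\qquad \xi=\sum_j|p_{Pj}-p_{Qj}|.
$$

Cauchy–Schwarz gives $\zeta^2+\xi^2\le2nC_0\tau^2<n$.

The vector $q$ is integral and nonzero with sum zero, so $\|q\|^2\ge2$. Also $\|c\|^2\le2n^2$, and hence $\eta\le\|c\|/\|q\|\le n$. Their choice of $\sigma_0$, together with (3.2) and (A.2), gives

$$
2nL_\nu\sigma_0\le e_0\le\eta\|Vq\|\le\|Vc\|.
$$

By the Lipschitz condition, $\|Vq\|\le L_\nu\zeta$, $\|Vc\|\le nL_\nu L$, and $\|Vc\|\le L_\nu(\zeta+L\xi/2)$. These three estimates give, respectively,

$$
\sigma_0\le\frac\zeta2,\qquad\sigma_0\le\frac L2,\qquad\sigma_0\le\frac{\zeta}{2n}+\frac{L}{4\sqrt n}.
$$

Multiply the third inequality by $\sigma_0$ and use the first two:

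$$
\sigma_0^2\le\frac{L\zeta}{4n}+\frac{L\zeta}{8\sqrt n}\le\frac{L\zeta}{2\sqrt n}.
$$

Thus $\sigma_0^4\le L^2\zeta^2/(4n)\le L^2C_0\tau^2/2$, and $U_{\mathrm{het}}\ge2$. ∎

### B.2 Proof of Proposition 3.2

The example uses a phenomenon familiar from empirical Bernstein bounds (Maurer and Pontil, 2009): a bounded mean with very small variance can be resolved at scale $1/m$.

Take $n=L=v=\pi_{\min}=1$ and $\varphi(b,d)=d-b$. This response equals $2d_0(\cdot,\varnothing)$, so it is $2$-Lipschitz. Let $\rho(t)=t$ on $\mathcal I=(0,\infty)$, and certify the pairs with $|\Phi(D)-\Phi(E)|\ge d_B(D,E)>0$. Set $\bar e_{\mathrm{com}}(\tau)=\tau^3$. On $(0,1/4]$, we have $g_{\mathrm{com}}(\tau)=\tau-\tau^3$, and the upper inequality in (3.2) holds with $\gamma=1/2$. Whenever $d-b>2\tau$, the templates $\{(b,d)\}$ and $\{(b+\tau,d)\}$ are certified and at distance $\tau$. Their point masses form a pair in $\mathfrak A_{\mathrm{com}}(\tau)$.

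Let $W_i=\Phi(X_i)-\Phi(Y_i)\in[-1,1]$ and

$$
m=\left\lceil\frac{\log(2/\alpha)}{\log(1+\tau/2)}\right\rceil=O(1/\tau).
$$

Reject if all $W_i\ge\tau/2$ or all $W_i\le-\tau/2$. Under the null, the variables $1\pm W_i$ are nonnegative with mean one. Markov's inequality and independence bound the level by $2(1+\tau/2)^{-m}\le\alpha$.

Under any alternative, $p=1$ and $w:=\Phi(D_P)-\Phi(D_Q)$ satisfies $|w|\ge\tau$. By (A.1), $\mathbb E|W_i-w|\le\mathcal E\le\tau^3$. Acceptance requires $|W_i-w|>\tau/2$ for some $i$, which has probability at most $2m\tau^2=O(\tau)$. For small $\tau$ this is at most $\beta$. Hence $m_{\mathrm{com}}^*=O(1/\tau)$, and $m_{\mathrm{com}}^*\,g_{\mathrm{com}}(\tau)^2=O(\tau)$. ∎
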